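\documentclass[10pt,conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[hidelinks]{hyperref}

\renewcommand{\qedsymbol}{$\blacksquare$}
\newtheorem{definition}{Definition}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}

\title{A Short Proof of the Learning-Time Law for Man-in-the-Middle Attack Detection in Model-Free Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a model-free agent that must detect a man-in-the-middle (MITM) adversary who has learned a Markov decision process from $t_b$ samples. The main theorem of Rani and Franceschetti states that their Bellman Deviation Detection (BDD) algorithm needs $\Theta(t_b(1+\gamma)^2/(1-\gamma)^3)$ training samples, where $\gamma$ is the discount factor, and that the linear order in $t_b$ is optimal. Their argument imports the minimax sample complexity of reinforcement learning. We give a short proof that uses only textbook probability. The cubic factor comes from a second-moment computation: a rollout stopped at a geometric time has variance $O((1-\gamma)^{-2})$ and mean length $(1-\gamma)^{-1}$. Optimality follows because the adversary's model could itself have been the true system. The theorem is proved at every fixed error level $\delta<1/4$ for nondegenerate systems, and we show that neither qualification can simply be dropped.
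\end{abstract}

\section{Introduction}

A cyber-physical system closes its control loop over a network, and whoever controls the network can sit between the plant and the controller. In such a man-in-the-middle (MITM) attack, the adversary sends its own inputs to the plant and shows the controller a simulation. The controller can only look for statistical flaws in what it is shown.

How hard this is depends on what the adversary knows. An adversary that \textit{replays} old measurements, or simulates a plant whose model it knows, is usually countered by adding a private signal to the control input~\cite{Mo,SK}. In a \textit{learning-based attack}, the adversary first estimates the dynamics by eavesdropping, and its estimation error is what exposes it. The resulting tradeoffs for linear plants were studied in~\cite{Khojasteh,Rangi}.

Rani and Franceschetti~\cite{RF23} considered a controller that must also learn, and that keeps only a Q-function. They introduced Bellman Deviation Detection (BDD), which thresholds averaged temporal-difference errors. Their sequel~\cite{RF26} is the work closest to ours. Its main result (Theorem~10, with Lemma~1 and Corollary~1) says that against an adversary with $t_b$ samples, BDD needs
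\begin{equation}\label{eq:law}
t_a=\Theta\!\left(\frac{t_b(1+\gamma)^2}{(1-\gamma)^3}\right)
\end{equation}
training samples, while every detector needs $\Omega(t_b)$.

The argument in~\cite{RF26} is the only one we know. It passes through seven preliminary theorems, a quoted result on minimum-variance unbiased estimation, and the quoted minimax sample complexity of learning a Q-function. The last of these carries most of the difficulty. Its standard proof combines Bernstein's inequality with a Bellman equation for variances~\cite{Azar}, and model-free versions add variance reduction over a sequence of epochs~\cite{Sidford,Wainwright}.

\subsection{Contributions}

The detector and the law \eqref{eq:law} are due to Rani and Franceschetti. Our contribution is a proof that uses none of the results just listed.
\begin{enumerate}
\item \textbf{One Identity for the Detector.} A single identity covers the secure and the attacked system, and shows both when BDD must raise an alarm and when it cannot.

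\item \textbf{A Two-Sided Estimate for the Adversary.} The central limit theorem replaces unbiased-estimation theory. It also bounds the adversary's error from below. Detection requires such a bound, whereas~\cite{RF26} bounds this error only from above.

\item \textbf{An Elementary Learning Rate.} We prove the agent's optimal rate directly. Chebyshev's inequality for Monte Carlo rollouts replaces the variance recursion and the epochs.

\item \textbf{A Lower Bound for All Detectors.} One change of measure gives $\Omega(t_b)$ for every detector, model-based or not. In~\cite{RF26} this bound is deduced from a condition specific to BDD.
\end{enumerate}

The individual tools are classical, and we credit them where they appear. All proofs are in the appendices.

\section{Mathematical Preliminaries and Notation}

A system is a Markov decision process $(\mathcal X,\mathcal U,\bP,\mathbf R,\gamma)$ with $N\ge2$ states, $M$ actions and $\gamma\in[0,1)$. We write
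\[
D=NM,\qquad H=\frac1{1-\gamma}.
\]
For a pair $z=(x,u)$, the row vector $\bp_z$ is the law of the next state. The row vector $\br_z$ lists the rewards $r(x,u,x')$, normalized to lie in $[0,1]$. Let $Q^\pi$ be the Q-function of a policy $\pi$, let $Q^*$ be the optimal one, and let $\bv$ have entries $V^*(x)=\max_uQ^*(x,u)$. Then $0\le Q^\pi\le Q^*\le H$, and
\begin{equation}\label{eq:bellman}
Q^*(z)=\bp_z(\br_z+\gamma\bv)^T .
\end{equation}
Any policy that is greedy for $Q^*$ is optimal, meaning $Q^\pi=Q^*$. An estimate $\hat Q$ defines $\hat V$ and $\hat\bv$ in the same way. The norm $\|\cdot\|$ is the maximum norm.

We use two standard devices. First, a trajectory under any policy can be generated from independent \emph{lists}, one for each pair $z$. The list of $z$ holds i.i.d.\ transitions from $z$, with their observed rewards, and the $m$th visit to $z$ reads its $m$th entry.

Second, suppose a randomized procedure adaptively draws a bounded number of transitions, $n_z$ of them from $z$. For two systems that differ only in their transition matrices $\bP$ and $\bP'$, and any event $E$ determined by the procedure,
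\begin{equation}\label{eq:change}
\big|\Pr\nolimits_{\bP}(E)-\Pr\nolimits_{\bP'}(E)\big|^2\le\frac12\sum_z\E_{\bP}[n_z]\,\chi^2(\bp_z\|\bp'_z).
\end{equation}
Here $\chi^2(\bp\|\bp')=\sum_x(p(x)-p'(x))^2/p'(x)$, with $0/0=0$. This is Pinsker's inequality, followed by the chain rule for relative entropy and the bound $\mathrm{KL}\le\chi^2$; see~\cite[Ch.~14--15]{LS}.

\section{Problem Statement}

We follow the model of~\cite{RF26} and make its quantifiers explicit. Fix an error level $\delta\in(0,1/4)$. Observed rewards carry additive i.i.d.\ noise $w$ of mean zero, independent of everything else. Its variance may be infinite.

The agent draws at most $t_a$ transitions, in any adaptive way. It outputs an estimate $\hat Q$ that has a deterministic \emph{error bound} $\epsilon(t_a)>0$, in the sense that
\begin{equation}\label{eq:guarantee}
\Pr\big(\|\hat Q-Q^*\|>\epsilon(t_a)\big)\le\delta/2 .
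\end{equation}

The adversary watches a separate trajectory of length $t_b$, which does not depend on the agent's training. The trajectory contains $t_b(z)$ transitions from $z$. We assume that
\begin{equation}\label{eq:freq}
t_b(z)/t_b\to\mu_z>0\quad\text{in probability, for every }z,
\end{equation}
for constants $\mu_z$. This holds under any stationary policy whose state-action chain is irreducible. The proof in~\cite{RF26} takes $\mu_z$ of order $1/D$. As in~\cite[Alg.~2]{RF26}, the adversary's estimate $\hat\bp_z$ is the empirical law of the successors of $z$, and is uniform if $z$ was never seen.

The agent then monitors a trajectory of length $t_c\to\infty$, from a given initial state and under any policy. The transitions it sees follow $\bP$ if the system is secure and $\hat\bP$ if it is attacked.

\medskip\noindent\textbf{Problem Statement:} Find how large $t_a$ must be, as $t_b\to\infty$, for missed attacks and false alarms each to have probability at most $\delta$.

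\section{The Bellman Deviation Detection Algorithm}

\subsection{Algorithmic Description}

Let $\bar d_z$ be the average of
\[
\hat Q(z)-r(z,x')-w-\gamma\hat V(x')
\]
over the monitored transitions $z\to x'$. BDD~\cite[Alg.~1]{RF26} \emph{retains} the pairs visited more than $t_c/(2D)$ times. It declares a breach when
\begin{equation}\label{eq:test}
\max_{z\text{ retained}}|\bar d_z|>(1+\gamma)\bar\epsilon ,
\end{equation}
where $\bar\epsilon$ overestimates the agent's error. We take $\bar\epsilon=2\epsilon(t_a)$; any other fixed factor above $1$ changes only the constants. We say that BDD \emph{raises an alarm} if it declares a breach for infinitely many $t_c$.

\begin{definition}[Value Drift]
If the monitored transitions follow $\bP'$, the value drift at $z$ is
\[
\Delta_z=(\bp_z-\bp'_z)(\br_z+\gamma\bv)^T .
\]
We put $\Phi_{\min}=\min_z|\Delta_z|$ and $\Phi_{\max}=\max_z|\Delta_z|$.
\end{definition}

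\subsection{Correctness of the Algorithm}

The verdict is governed by the size of the drift relative to the agent's error bound.

\begin{lemma}\label{lem:test}
Write $\epsilon=\epsilon(t_a)$. Almost surely on the event $\|\hat Q-Q^*\|\le\epsilon$, the following hold for all large $t_c$.
\begin{enumerate}
\item[(a)] If $\Phi_{\min}>3(1+\gamma)\epsilon$, BDD declares a breach.
\item[(b)] If $\Phi_{\max}<(1+\gamma)\epsilon$, BDD declares no breach.
\end{enumerate}
In particular, the false-alarm probability is at most $\delta/2$.
\end{lemma}

\subsection{System Identification}

Let $\sigma_z^2$ be the variance of $r(z,x')+\gamma V^*(x')$ for $x'\sim\bp_z$. Put $s_z=\sigma_z/\sqrt{\mu_z}$, and let $s_{\min}$ and $s_{\max}$ be the extreme values of $s_z$. The next lemma is the classical limit theorem for transition counts~\cite{Billingsley}. We include its proof, which is the random-index argument of Anscombe and R\'enyi~\cite{Anscombe,Renyi}.

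\begin{lemma}\label{lem:clt}
As $t_b\to\infty$, the matrix $\sqrt{t_b}(\hat\bP-\bP)$ converges in law to a centered Gaussian matrix $\mathbf G$. Under attack, $\sqrt{t_b}\,\Delta_z$ converges in law to $\mathcal N(0,s_z^2)$.
\end{lemma}

\subsection{Optimal Value Estimation}

The definition of detection efficiency in~\cite{RF26} assumes a sample-efficient agent, and the proof there uses this assumption in the following form.

\begin{definition}[Sample Efficiency]
The agent is sample efficient if, for all large $t$,
\begin{equation}\label{eq:rate}
\kappa_1H^3/t\le\epsilon(t)^2\le\kappa_2H^3/t ,
\end{equation}
where $\kappa_1,\kappa_2>0$ do not depend on $t$ or $\gamma$.
\end{definition}

To leave no work hidden in this assumption, we prove that a model-free agent attains \eqref{eq:rate} and that no agent can guarantee a better order. As in~\cite{Azar,Sidford,Wainwright}, the agent here has a \emph{generative model}: it may draw a transition from any pair it chooses.

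A \emph{scenario} consists of a length $L\ge1$ with $\Pr(L>l)=\gamma^l$ and, for each step $l=0,\dots,L-1$, one fresh transition from every pair. It costs $DL$ samples. Given a policy $\pi:\mathcal X\to\mathcal U$ and a pair $z$, start at $z$ and then follow $\pi$, using at step $l$ the transitions drawn for that step. Let $Y^\pi(z)$ be the \emph{undiscounted} sum of the $L$ observed rewards.

Algorithm~\ref{alg:roll} averages these returns and never estimates a transition probability. It combines three known ideas: discounting as geometric stopping~\cite[Sec.~5.3]{Puterman}, sharing scenarios among policies~\cite{KMN,Pegasus}, and the median of means~\cite{NY}.

\begin{algorithm}
\caption{Rollout Value Estimation}\label{alg:roll}
\begin{algorithmic}
\REQUIRE sample budget $t$, set of policies $\Pi$
\STATE $k\gets$ least odd integer $\ge8\ln(4D|\Pi|/\delta)$
\STATE $n\gets\lfloor t/(8DHk)\rfloor$; \textbf{if} $n=0$ \textbf{return} $\hat Q=0$
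\FOR{$j=1$ \TO $k$}
\STATE draw the lengths of $n$ independent scenarios
\IF{the lengths sum to more than $8Hn$}
\STATE $A_j^\pi(z)\gets0$ for all $\pi,z$
\ELSE
\STATE draw the transitions of these scenarios
\STATE $A_j^\pi(z)\gets$ mean of the $n$ values $Y^\pi(z)$, for all $\pi,z$
\ENDIF
\ENDFOR
\RETURN $\hat Q(z)=\max_{\pi\in\Pi}\operatorname{median}_jA_j^\pi(z)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:rate}
(a) Suppose $\rho^2=1+\operatorname{Var}(w)$ is finite and $\Pi$ contains an optimal policy. Algorithm~\ref{alg:roll} uses at most $t$ samples, and with probability at least $1-\delta/4$,
\[
\|\hat Q-Q^*\|^2\le256\rho^2Dk\,H^3/t .
\]

(b) Suppose an agent satisfies \eqref{eq:guarantee} on every system with the given $N$, $M$, $\gamma$ and noise law. Then
\[
\epsilon(t)^2\ge DH^3/(729\,t)\qquad\text{for all }t\ge DH .
\]
\end{thm}

Taking $\Pi$ to be all $M^N$ policies gives an agent that is sample efficient on every system, with $k=O(N\ln M+\ln(D/\delta))$. Part~(b) is Le Cam's two-point method, applied to a variant of the self-loop example of Azar, Munos and Kappen~\cite{Azar}.

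\begin{remark}\label{rem:pilot}
Enumerating all policies takes exponential time, although it takes few samples. On a fixed system it can be avoided. Spend half the budget on any consistent learner, and let $\Pi$ contain only its greedy policy. That policy is optimal once the learner's error is below half of every positive gap $V^*(x)-Q^*(x,u)$. For large $t$ this fails with probability at most $\delta/4$, so \eqref{eq:guarantee} then holds with $\kappa_2=O(\rho^2D\ln(D/\delta))$.
\end{remark}

\section{Cost-Tradeoff and Convergence Analysis}

A general \emph{detector} draws at most $t_a$ training transitions and then controls the monitored trajectory. Its alarm may be any event determined by its training data, its private randomness and the whole monitored trajectory. We call it \emph{valid} if its false-alarm probability is at most $\delta$ on every system. Some such requirement is needed to exclude the detector that always raises an alarm.

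\begin{definition}[Detection Efficiency~\cite{RF26}]
The detection efficiency $t_a(t_b,\delta)$ is the least $t_a$ for which an attack raises an alarm with probability at least $1-\delta$. It is infinite if there is no such $t_a$.
\end{definition}

We begin with the bound that applies to all detectors.

\begin{lemma}\label{lem:linear}
For every system there are constants $c_\delta>0$, depending only on $\delta$, $\bP$ and $(\mu_z)$, such that every valid detector has $t_a(t_b,\delta)>c_\delta t_b$ for all large $t_b$. Moreover, $c_\delta\to\infty$ as $\delta\to0$.
\end{lemma}

The main theorem follows. It places no condition on the noise variance, on how the agent collects its samples, or on the monitoring policy.

\begin{thm}\label{thm:main}
Let the agent be sample efficient, let $s_{\min}>0$, and put
\[
T=\frac{t_b(1+\gamma)^2}{(1-\gamma)^3}.
\]
For every $\delta\in(0,1/4)$ and all large $t_b$, BDD satisfies
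\begin{equation}\label{eq:main}
\frac{\kappa_1\,T}{2s_{\max}^2\ln(4D)}\le t_a(t_b,\delta)\le\left\lceil\frac{64\kappa_2D^2\,T}{\delta^2s_{\min}^2}\right\rceil .
\end{equation}
The same bounds hold if, as in~\cite{RF26}, detection is identified with the information advantage condition $\Phi_{\min}>2(1+\gamma)\bar\epsilon$, for any $\bar\epsilon\in[\epsilon(t_a),2\epsilon(t_a)]$.
\end{thm}

Lemmas~\ref{lem:test} and~\ref{lem:linear} and Theorems~\ref{thm:rate} and~\ref{thm:main} together give the following.

\begin{coro}
If $s_{\min}>0$, BDD with a sample-efficient agent needs $\Theta(t_b)$ training samples, and no valid detector needs a smaller order. Given a generative model and noise of finite variance, BDD with Algorithm~\ref{alg:roll} run on all policies is a valid model-free detector satisfying \eqref{eq:law}.
\end{coro}

\begin{remark}[The two qualifications]
The statement in~\cite{RF26} is made ``as $t_b\to\infty$ and $\delta\to0$'' and has no hypothesis on the system. It cannot hold with constants independent of $\delta$, because $c_\delta\to\infty$ in Lemma~\ref{lem:linear}. Nor can it hold for every system. If some $\sigma_z=0$, then $\Phi_{\min}=0$ as soon as the adversary has seen $z$, and the information advantage condition fails for every $t_a$. If the system is deterministic, then $\hat\bP=\bP$ once all pairs have been seen, and no valid detector succeeds.
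\end{remark}

\begin{remark}[The constants]
The coefficients of $T$ in \eqref{eq:main} involve $\gamma$ only through the $s_z$. For fixed $(\mu_z)$ these can be independent of $\gamma$, for example when all rows of $\bP$ agree and the reward depends only on the next state, so that $\bv$ is constant.

The factor $D^2$ pays for an arbitrary monitoring policy. Suppose instead that a fixed pair $z$ with $\sigma_z>0$ is retained for all large $t_c$, with probability tending to one. The proof then applies with $|\Delta_z|$ in place of $\Phi_{\min}$, and the upper coefficient for raising an alarm becomes $64\kappa_2/(\delta^2s_z^2)$. With $\mu_z=1/D$ and the agent of Remark~\ref{rem:pilot}, the factor $D$ cancels from both bounds up to logarithms, as in the calculation of~\cite{RF26}.
\end{remark}

\section{Conclusion}

The law \eqref{eq:law} compares two scales. The adversary's drift has order $t_b^{-1/2}$, and the agent's threshold has order $(1+\gamma)(H^3/t_a)^{1/2}$. BDD detects the attack when the first is well above the second, and misses it when the first is well below. Both scales follow from elementary facts about averages of independent variables. No detector can make do with $o(t_b)$ samples, since it could then not rule out that the adversary's model is the true one.

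\section{Future Work}

The factor $H^3$ belongs to an error bound that is fixed in advance and holds on every system. We make no such claim for thresholds estimated from the data, and their best dependence on $\gamma$ is a natural next question. So is the sharp dependence on $\delta$ and $D$ over all detectors.

\appendices

\section{Correctness of the Detection Algorithm}

\subsection{Proof of Lemma~\ref{lem:test}}

Condition on $\hat Q$ and $\bP'$. By the strong law of large numbers, the running averages of the deviations along the list of $z$ converge almost surely to $\ell_z=\hat Q(z)-\bp'_z(\br_z+\gamma\hat\bv)^T$. By \eqref{eq:bellman},
\[
\ell_z-\Delta_z=\hat Q(z)-Q^*(z)-\gamma\bp'_z(\hat\bv-\bv)^T .
\]
Since $\|\hat\bv-\bv\|\le\|\hat Q-Q^*\|\le\epsilon$, the right side is at most $(1+\gamma)\epsilon$ in absolute value. Each retained pair has more than $t_c/(2D)$ visits, so
\[
\max_{z\text{ retained}}|\bar d_z-\Delta_z|\le(1+\gamma)\epsilon+o(1).
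\]
The most visited pair is always retained. Comparing with the threshold $2(1+\gamma)\epsilon$ gives (a) and (b). A secure system has $\Phi_{\max}=0$, so (b) and \eqref{eq:guarantee} bound the false-alarm probability. \hfill\qedsymbol

\section{System Identification and Value Estimation}

\subsection{Proof of Lemma~\ref{lem:clt}}

Let $\mathbf S_z(m)$ be the vector of successor counts among the first $m$ entries of the list of $z$, minus $m\bp_z$. Then $\hat\bp_z-\bp_z=\mathbf S_z(t_b(z))/t_b(z)$ whenever $t_b(z)>0$.

Put $m_z=\lfloor\mu_zt_b\rfloor$ and fix $y,\eta>0$. By Kolmogorov's maximal inequality, a given coordinate of $\mathbf S_z(m)-\mathbf S_z(m_z)$ exceeds $y\sqrt{t_b}$ in absolute value somewhere in the window $|m-m_z|\le\eta t_b$ with probability at most $2\eta/y^2$. By \eqref{eq:freq}, the window contains $t_b(z)$ with probability tending to one. As $\eta$ is arbitrary, $(\mathbf S_z(t_b(z))-\mathbf S_z(m_z))/\sqrt{t_b}\to0$ in probability.

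The central limit theorem for the independent sums $\mathbf S_z(m_z)$ now gives the limit $\mathbf G$, whose row $z$ has covariance $(\operatorname{diag}\bp_z-\bp_z^T\bp_z)/\mu_z$. Multiplying that row by $(\br_z+\gamma\bv)^T$ gives variance $s_z^2$. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:rate}}

(a) The algorithm draws at most $k\cdot8Hn\cdot D\le t$ samples. If $n=0$, the claimed bound exceeds $H^2$ and is trivial. Otherwise $n\ge t/(16DHk)$.

The length $L$ is independent of the transitions, and step $l$ is counted with probability $\gamma^l$. Each observed reward has second moment at most $\rho^2$. Hence
\[
\E\,Y^\pi(z)=Q^\pi(z),\qquad \E\,Y^\pi(z)^2\le\rho^2\,\E L^2\le2\rho^2H^2,
\]
where we used Cauchy--Schwarz given $L$, and $\E L^2=(1+\gamma)H^2$.

Fix $\pi$ and $z$, and put $e=4\rho H/\sqrt n$. By Chebyshev's inequality, a mean of $n$ independent returns misses $Q^\pi(z)$ by more than $e$ with probability at most $1/8$. By Markov's inequality, their lengths sum to more than $8Hn$ with probability at most $1/8$. So $|A_j^\pi(z)-Q^\pi(z)|>e$ with probability at most $1/4$, independently over $j$.

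The median misses by more than $e$ only if at least half of the $k$ values do. By Hoeffding's inequality this has probability at most $\exp(-k/8)\le\delta/(4D|\Pi|)$. Take a union bound over $\pi$ and $z$, and use $Q^*(z)=\max_{\pi\in\Pi}Q^\pi(z)$. With probability at least $1-\delta/4$,
\[
\|\hat Q-Q^*\|^2\le e^2\le256\rho^2DkH^3/t .
\]

(b) Let $x_0$ be an absorbing state. At every other state, each action stays put with probability $p=1-1/(2H)$ and otherwise moves to $x_0$. Staying put outside $x_0$ earns reward $1$, and all other rewards are $0$. At least $D/2$ pairs lie outside $x_0$, so one of them, $z$, has $\E[n_z]\le2t/D$.

Form a second system by raising $p$, at $z$ only, to
\[
p'=p+\eta,\qquad\eta=\frac16\sqrt{\frac D{Ht}}\le\frac1{6H}.
\]
The two rows have $\chi^2$-divergence $\eta^2/(p'(1-p'))\le6H\eta^2$. By \eqref{eq:change}, the probability of any event changes by at most $(6tH\eta^2/D)^{1/2}<1/2$. Since $1-\gamma p'\le1-\gamma p\le3/(2H)$, the two values of $Q^*(z)$ differ by
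\[
\frac{p'}{1-\gamma p'}-\frac p{1-\gamma p}=\frac{\eta}{(1-\gamma p')(1-\gamma p)}\ge\frac{4\eta H^2}9 .
\]
If this difference exceeded $2\epsilon(t)$, the event that $\hat Q(z)$ is within $\epsilon(t)$ of $p/(1-\gamma p)$ would have probability at least $1-\delta/2$ in the first system and at most $\delta/2$ in the second. That is impossible, so $\epsilon(t)\ge2\eta H^2/9=\sqrt{DH^3/t}\,/27$. \hfill\qedsymbol

\section{Cost-Tradeoff and Convergence Analysis}

\subsection{Proof of Lemma~\ref{lem:linear}}

Put $W_{t_b}=t_b\max_z\chi^2(\hat\bp_z\|\bp_z)$. Once $z$ has been seen, $\hat\bp_z$ vanishes wherever $\bp_z$ does. By Lemma~\ref{lem:clt}, $W_{t_b}$ therefore converges in law to the finite variable
\[
W=\max_z\sum_{x:\,p_z(x)>0}G_z(x)^2/p_z(x).
\]
Choose $B>0$ with $\Pr(W<B)>4\delta$, and suppose that $t_a\le t_b/(2B)$.

Condition on a value of $\hat\bP$ for which $W_{t_b}<B$. A detector that trains on $\hat\bP$ and then monitors $\hat\bP$ faces a secure system, so it raises an alarm with probability at most $\delta$. The attack differs from this experiment only in that training takes place on $\bP$. The monitoring phase is the same randomized function of the training record in both. By \eqref{eq:change}, the alarm probability under attack is at most
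\[
\delta+\sqrt{t_aB/(2t_b)}\le\delta+\tfrac12<\tfrac34 .
\]
The attack is thus missed with probability at least $\frac14\Pr(W_{t_b}<B)$, which exceeds $\delta$ for large $t_b$. This proves the bound with $c_\delta=1/(2B)$.

A centered Gaussian law gives positive mass to every neighborhood of the origin. Hence $\Pr(W<B)>0$ for every $B>0$, and we may let $B\to0$ as $\delta\to0$. \hfill\qedsymbol

\subsection{Proof of Theorem~\ref{thm:main}}

Put $a=\delta s_{\min}/(2D)$ and $b=s_{\max}\sqrt{2\ln(4D)}$. Lemma~\ref{lem:clt}, a union bound over pairs, and the Gaussian density and tail bounds give
\begin{align}
\Pr\big(\Phi_{\min}\le a/\sqrt{t_b}\big)&\le\delta/\sqrt{2\pi}+o(1)<\delta/2,\label{eq:small}\\
\Pr\big(\Phi_{\max}\ge b/\sqrt{t_b}\big)&\le1/2+o(1)<5/8,\label{eq:large}
\end{align}
for all large $t_b$. Neither probability depends on $t_a$.

For the upper bound, let $t_a=\lceil16\kappa_2T/a^2\rceil$. By \eqref{eq:rate}, $4(1+\gamma)\epsilon(t_a)\le a/\sqrt{t_b}$. By \eqref{eq:guarantee} and \eqref{eq:small}, with probability at least $1-\delta$ we have both $\|\hat Q-Q^*\|\le\epsilon(t_a)$ and $\Phi_{\min}>4(1+\gamma)\epsilon(t_a)$. The information advantage condition then holds, and BDD raises an alarm by Lemma~\ref{lem:test}(a).

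For the lower bound, suppose that $(1+\gamma)\epsilon(t_a)\ge b/\sqrt{t_b}$. By \eqref{eq:guarantee} and \eqref{eq:large}, with probability above $1/4>\delta$ we have both $\|\hat Q-Q^*\|\le\epsilon(t_a)$ and $\Phi_{\max}<(1+\gamma)\epsilon(t_a)$. The information advantage condition then fails, and BDD raises no alarm by Lemma~\ref{lem:test}(b). Detection with probability $1-\delta$ therefore requires
\[
(1+\gamma)\epsilon(t_a)<b/\sqrt{t_b}.
\]
Since $\epsilon(t)>0$ for every $t$, this forces $t_a\to\infty$ with $t_b$. So \eqref{eq:rate} applies, and it gives $t_a>\kappa_1T/b^2$. \hfill\qedsymbol

\end{document}
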